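# SQUARE-ROOT NATURAL GRADIENT IS THE THRESHOLD FOR MAX-MARGIN BIAS IN HOMOGENEOUS NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent drives homogeneous classifiers toward stationary points of the Euclidean margin, whereas natural gradient descent in general does not. Fractional natural gradient connects the two by preconditioning with the power $-1/q$ of the Gauss–Newton (Fisher) matrix. We determine how much curvature correction this bias survives. We consider full-batch, undamped training of a definable homogeneous network under the exponential or cross-entropy loss, started at a loss low enough to force correct classification. For every $q\ge2$, each solution of the flow converges in direction to a KKT point of the same max-margin problem as gradient descent. Its loss decays as $t^{-q/(q-1)}$ up to logarithms. The result extends to layer-restricted curvature and, for smooth networks, to small constant step sizes. The threshold is sharp for the flow: one two-parameter network makes every $q<2$ converge, from an open set of initializations, to a non-KKT direction with an arbitrarily small fraction of the optimal margin. In deep linear networks with scalar output, the full-curvature flow finds the hard-margin classifier for every $q>1$.

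## 1 INTRODUCTION

An overparameterized classifier can fit its training data in many ways, and the update rule decides which fit is found. Gradient descent on separable data selects the hard-margin linear classifier (Soudry et al., 2018). In homogeneous networks, including ReLU networks without biases, gradient flow converges in direction to a KKT point of the Euclidean max-margin problem once the data are fitted (Lyu & Li, 2020; Ji & Telgarsky, 2020). Natural gradient descent (NGD; Amari, 1998) loses this property even for linear classifiers (Kerekes et al., 2021).

Huh (2020) asked whether curvature correction changes the solution that learning selects, or only the speed of reaching it. That work introduced the family $\sqrt[q]{\text{NGD}}$, which applies the power $-1/q$ of the curvature matrix. It solved the dynamics for deep linear networks with squared loss and aligned singular vectors, where every $q$ traces the same path in each mode. It also recommended $q=2$ for its stable update speed. A closely related method appears as the half-inverse gradient of Schnell et al. (2022). The mode-by-mode analysis does not extend to nonlinear networks.

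Margin theorems for other optimizers do not settle the question. They treat steepest descent in a fixed norm (Tsilivis et al., 2025), a fixed mirror map (Jacobs & Montúfar, 2026), or adaptive preconditioners that converge to a constant (Wang et al., 2021). Gronich & Vardi (2026) treat Adam and Muon, which follow other norms, assuming directional convergence with a positive margin. An undamped curvature matrix fits none of these descriptions. It depends on the data and the weights, it can change rank, and its condition number can diverge during training.

**Our contribution** We work with full-batch classification, after the loss has dropped below the level that forces correct classification.

1. For $q\ge2$ and every definable homogeneous network, each solution of the $\sqrt[q]{\text{NGD}}$ flow converges in direction to a KKT point of the Euclidean max-margin problem (Theorem 1). We assume nothing about width, Jacobian rank, alignment or convergence. The theorem also gives the order of the loss.

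2. The same holds with layer-restricted curvature, when the network has the same degree of homogeneity in each layer. Both versions hold for small constant step sizes if the network's Jacobian is locally Lipschitz.

3. For the flow, the guarantee fails for every $1\le q<2$ (Theorem 2). Thus $\sqrt{\text{NGD}}$ is the strongest correction in the family that keeps the bias of gradient descent on all such networks.

4. For deep linear networks with scalar output, the full-curvature flow reaches the global maximum margin for every $q>1$ (Theorem 3).

We borrow the smoothed margin from Lyu & Li (2020), and the use of a Kurdyka–Łojasiewicz inequality from Ji & Telgarsky (2020). The new ingredient is that homogeneity makes the negative gradient nearly parallel to the curvature matrix applied to the weights. On this vector, a fractional power of an arbitrarily ill-conditioned matrix acts like a well-conditioned preconditioner.

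## 2 SETUP AND NOTATIONS

Let $f(w)\in\mathbb R^n$ collect the training margins of a network with weights $w=(w_1,\dots,w_K)$. In binary classification, $f_i$ is the label times the output on example $i$. With several classes, there is one entry for each example and each wrong class, equal to the correct logit minus the wrong one.

We assume that $f$ is locally Lipschitz and definable in an o-minimal structure containing the exponential function. We also assume that, for some $r\ge1$,

$$f(c_1w_1,\dots,c_Kw_K)=(c_1\cdots c_K)^r f(w)\qquad\text{for all }c_k>0. \tag{1}$$

The total degree is $d=Kr$. A bias-free network of depth $d$, built from linear, convolutional, ReLU and max-pooling layers, satisfies these assumptions in two ways. We may take a single block ($K=1$, $r=d$), or one block per layer ($K=d$, $r=1$).

Write $\rho_k=\|w_k\|$, $\theta_k=w_k/\rho_k$ and $R=\prod_k\rho_k^r$, so that $f(w)=Rf(\theta)$. A superscript $\perp$ denotes the component of a block orthogonal to $\theta_k$. The positive constants $c,C$ may change from line to line but do not depend on time, and $\asymp$ means equality up to such constants.

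**Gradient and Hessian$_+$** The loss is one of

$$L=\sum_i e^{-f_i}\quad\text{(exponential)},\qquad L=\sum_\mu\log(1+Z_\mu)\quad\text{(cross-entropy)},$$

where $Z_\mu$ is the sum of $e^{-f_i}$ over the margins of example $\mu$. Set $L_{\rm sep}=1$ and $L_{\rm sep}=\log2$, respectively. Then $L<L_{\rm sep}$ forces all margins to be positive.

Let $\pi=-\nabla_fL$ and $M=\nabla_f^2L\succ0$. Let $J=(J_1,\dots,J_K)$ belong to the Clarke generalized Jacobian $\partial f(w)$. The gradient and Gauss–Newton matrix of block $k$ are

$$g_k=-J_k^\top\pi,\qquad H_k=J_k^\top MJ_k .$$

For cross-entropy, $H_k$ is the corresponding block of the Fisher matrix (Martens, 2020). When $K=1$ we drop the index.

Equation (1) and its differentiated form give

$$J_kw_k=rf,\qquad J_k=(R/\rho_k)J_k^\circ\quad\text{with }J^\circ\in\partial f(\theta), \tag{2}$$

and $J^\circ$ is bounded. We also use the chain rule for definable locally Lipschitz maps (Davis et al., 2020, Theorem 5.8). It states that along an absolutely continuous curve, for almost every $t$, $\dot f=J\dot w$ for all $J\in\partial f(w)$.

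**Fractional natural gradient** For $q\in[1,\infty]$, put $\alpha=1/q$ and $\beta=1-\alpha$. The update is

$$\dot w_k=-H_k^{-\alpha}g_k, \tag{3}$$

where the negative power acts on the range of $H_k$ and is zero on its kernel. With $K=1$ this is $\sqrt[q]{\text{NGD}}$. With one block per layer it is the block-diagonal rule $\sqrt[q]{\text{NGD}}$-d of Huh (2020). The case $q=\infty$ is gradient flow.

A *solution* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies (3) almost everywhere, for a measurable choice $J(t)\in\partial f(w(t))$. The same $J$ is used in $g_k$ and $H_k$. We always start from $L_0=L(w(0))<L_{\rm sep}$. Since $\dot L=-\sum_kg_k^\top H_k^{-\alpha}g_k$, a solution keeps $L\le L_0$.

**Max-margin problem** The normalized margin is $\min_if_i(w)/\|w\|^d$. Maximizing it is equivalent to

$$\min\tfrac12\|w\|^2\quad\text{subject to}\quad f_i(w)\ge1\ \text{ for all }i. \tag{4}$$

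A feasible $w$ is a *KKT point* if $w=J^\top\lambda$ for some $J\in\partial f(w)$ and $\lambda\ge0$ with $\lambda_i(f_i(w)-1)=0$ for all $i$.

**Normalized variables** Put $F=\log(1/L)$ and $Z=\sum_ie^{-f_i}$. Let $a_i=1$ for the exponential loss. For cross-entropy, let $a_i=1+Z_\mu$ when margin $i$ belongs to example $\mu$. In both cases $\pi_i=e^{-f_i}/a_i$ and $\pi=Ma$ (S.I.1). Define

$$\sigma_k=\frac{rF}{\rho_k},\qquad G_k=\frac{M^{1/2}J_k}{\sigma_k\sqrt Z},\qquad u=\frac{M^{1/2}a}{\sqrt Z},\qquad \delta=\frac{M^{1/2}(f/F-a)}{\sqrt Z}.$$

The normalized gradient and update are

$$b_k=G_k^\top u=\frac{R}{rF}\,\frac{J_k^{\circ\top}\pi}{Z},\qquad v_k=(G_k^\top G_k)^{-\alpha}b_k .$$

Euler's identity in (2) and the update (3) become

$$G_k\theta_k=u+\delta,\qquad \frac{\dot w_k}{\rho_k}=\nu_kv_k,\qquad\text{where }\ \nu_k=Z^\beta(rF)^{2\beta-1}\rho_k^{-2\beta}. \tag{5}$$

Along any absolutely continuous curve, the chain rule gives

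$$\dot F=\frac ZL\,rF\sum_kb_k\cdot\frac{\dot w_k}{\rho_k}. \tag{6}$$

The following estimates are proved in S.I.1.

**Lemma 1** *On the set $L\le L_0$, we have $L\le Z\le2L$, $\ 1\le a_i\le1+Z\le2$, $\ |\min_if_i-F|\le C$ and $cF\le\min_if_i\le CR$. Moreover,*

$$\|u\|=1,\qquad\|\delta\|\le C/F,\qquad \theta_k\cdot b_k=1+u\cdot\delta\ge c,\qquad\|G_k\|\le CR/F .$$

*If in addition $R\le CF$, then $b_k\cdot v_k\asymp1$ for every $q\ge1$.*

## 3 LEARNING DYNAMICS

We first show that the margin cannot collapse (Section 3.1). We then describe the motion of the weight direction (Section 3.2), and compare the growth of different layers to obtain convergence (Section 3.3).

### 3.1 MARGIN DYNAMICS

Rescaling the weights lowers the loss at a certain rate per unit distance. For $q\ge2$, the curvature-corrected update is asymptotically at least as efficient.

**Lemma 2** *Let $q\ge2$. There is a constant $C_0>0$ such that, on the set $L\le L_0$,*

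$$b_k\cdot v_k\ \ge\ \frac{\|v_k\|}{1+C_0/F}.$$

*Proof.* Drop the index $k$, and put $A=G^\top G$ and $E=b\cdot v$. Let $s_j$ be the positive singular values of $G$, and let $u_j$ be the components of $u$ along the corresponding left singular vectors. Then $\sum_ju_j^2\le1$, and

$$E=\sum_js_j^{2\beta}u_j^2,\qquad\|v\|^2=\sum_j\big(s_j^{2\beta}\big)^{2-1/\beta}u_j^2 .$$

The condition $q\ge2$ says that $2-1/\beta\in[0,1]$. Hölder's inequality therefore gives $\|v\|^2\le E^{2-1/\beta}$, that is, $E\ge E^{1/(2\beta)}\|v\|$.

By the Cauchy–Schwarz and Jensen inequalities,

$$(b\cdot\theta)^2\le(b^\top A^{-\alpha}b)(\theta^\top A^\alpha\theta)\le E\,\|G\theta\|^{2\alpha}.$$

Let $\chi\in(0,1]$ be the cosine of the angle between $u$ and $G\theta$. The last display says that $E\ge\|G\theta\|^{2\beta}\chi^2$. Since $1/\beta\le2$,

$$E^{1/(2\beta)}\ge\|G\theta\|\chi^2=\frac{(1+u\cdot\delta)^2}{\|u+\delta\|}.$$

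By Lemma 1, the right side is at least $c$ and also at least $1-C/F$. These two bounds give the claim. ∎

Substituting Lemma 2 into (6) and using $Z\ge L$, we find that every solution satisfies

$$\frac{d}{dt}\Big(\log F-\frac{C_0}{F}\Big)\ \ge\ r\sum_k\frac{\|\dot w_k\|}{\rho_k}\ \ge\ \frac d{dt}\log R. \tag{7}$$

Hence the smoothed margin $Fe^{-C_0/F}/R$ never decreases, and $R\le CF$ for all time.

### 3.2 DIRECTION DYNAMICS

If $\delta$ were zero, the normalized gradient would be $A\theta$ and the update would be $A^\beta\theta$, where $A=G^\top G$. For $\beta>0$, the vectors $A\theta-\theta$ and $A^\beta\theta-\theta$ differ by a divided difference of $\lambda^\beta$ at $\lambda=1$. This factor stays bounded above and below even when eigenvalues of $A$ approach zero.

In what follows, $\kappa=\min\{1,2\beta\}$ and $\dagger$ denotes the pseudo-inverse.

**Lemma 3** *Suppose $L\le L_0$ and $R\le CF$. Assume either that $q\ge2$, or that $1<q<2$ and $\|G_k^\dagger u\|\le C$. Then, for large $F$,*

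$$v_k=\theta_k+B_kb_k^\perp+O(F^{-\kappa}),\qquad\theta_k\cdot v_k\ge c, \tag{8}$$

*where $B_k$ is symmetric and $cI\preceq B_k\preceq I$.*

*Proof.* Drop the index. By Lemma 1, $\|A\|\le C$. From (5),

$$b=A\theta-G^\top\delta,\qquad v=A^\beta\theta-A^{-\alpha}G^\top\delta .$$

The last term has squared norm $\sum_js_j^{4\beta-2}\delta_j^2$, in the notation of Lemma 2. If $q\ge2$, this is at most $C\|\delta\|^2$. If $1<q<2$, Hölder's inequality bounds it by $\|\delta\|^{4\beta}\|G^\dagger\delta\|^{2-4\beta}$, and $\|G^\dagger\delta\|\le1+\|G^\dagger u\|$ by (5). In both cases,

$$v=A^\beta\theta+O(F^{-\kappa}).$$

Let $\varphi(\lambda)=(\lambda^\beta-1)/(\lambda-1)$, with $\varphi(1)=\beta$. This function is positive and nonincreasing on $[0,\infty)$, and $\varphi(0)=1$. So $B=\varphi(A)$ satisfies $cI\preceq B\preceq I$, and

$$A^\beta\theta=\theta+B(A\theta-\theta),\qquad A\theta-\theta=b^\perp+(u\cdot\delta)\theta+G^\top\delta=b^\perp+O(1/F).$$

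This proves the expansion. The second claim follows from $\theta^\top A^\beta\theta\ge\|A\|^{-\alpha}\|u+\delta\|^2\ge c$. ∎

The vector $G_k^\dagger u=-\sigma_kH_k^\dagger g_k$ is the normalized NGD step. For $1<q<2$, the description (8) can therefore break down only where the NGD step becomes large.

### 3.3 EFFECT OF LAYER-RESTRICTED APPROXIMATION

With several blocks, the limit can satisfy the KKT conditions of (4) only if the block norms become equal. From (5),

$$\frac d{dt}\rho_k^{2\beta}=2\beta\,Z^\beta(rF)^{2\beta-1}\,\theta_k\cdot v_k. \tag{9}$$

Only the last factor depends on $k$, and by (8) it is close to one when $b_k^\perp$ is small. For aligned linear networks, Huh (2020) found that differences of the $2\beta$-th powers of singular values are conserved across layers. Equation (9) is an asymptotic counterpart for nonlinear networks. It leads to the following convergence criterion, proved in S.I.2.

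**Proposition 4** *Let $q>1$. Let $w(t)$ be a locally absolutely continuous curve with $L\le L_0$, $R\le CF$ and $F\to\infty$. Suppose that, for almost all large $t$, the vectors $\dot w_k/(\rho_k\nu_k)$ satisfy (8) in place of $v_k$. Then $\rho_k/\rho_l\to1$ for all $k,l$, and $w/\|w\|$ converges to the direction of a KKT point of (4). Moreover,*

$$L(t)\asymp t^{-1/\beta}(\log t)^{-(2-2/d)},\qquad\|w(t)\|\asymp(\log t)^{1/d}. \tag{10}$$

## 4 IMPLICIT BIAS FOR REGULARIZATION

**Up to the square root, the bias is preserved** We now combine the results of Section 3.

**Theorem 1** *Let $f$ satisfy the assumptions of Section 2, with any number of blocks. Let $q\in[2,\infty]$ and $L(w(0))<L_{\rm sep}$. Then every solution of (3) has the following properties.*

1. *The smoothed margin $Fe^{-C/F}/R$ is nondecreasing, for a suitable constant $C$.*
2. *The direction $w/\|w\|$ converges to the direction of a KKT point of the Euclidean max-margin problem (4).*
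3. *The ratios of the block norms tend to one, and the rates (10) hold.*

*If $f$ has a locally Lipschitz Jacobian, the same conclusions hold for the iteration $w_k\leftarrow w_k-\eta H_k^{-\alpha}g_k$, for every sufficiently small constant $\eta>0$. How small $\eta$ must be depends on $w(0)$, and $t$ is $\eta$ times the number of steps.*

*Proof.* The first claim is (7), which also gives $R\le CF$. By (5), (6) and Lemma 1,

$$\dot F\asymp F\sum_k\nu_k. \tag{11}$$

Suppose $F$ were bounded. Then (7) would bound every $|\log\rho_k|$, and (11) would give $\dot F\ge c$, a contradiction. So $F\to\infty$. Lemma 3 and Proposition 4 give the remaining claims. The iteration is treated in S.I.3. ∎

For $q=\infty$ this recovers the results of Lyu & Li (2020) and Ji & Telgarsky (2020). For $q=2$ the loss decays like $t^{-2}$ instead of $t^{-1}$, up to logarithms, and the limit satisfies the same optimality conditions. This comparison is at a constant learning rate, since growing step sizes also accelerate gradient descent (Nacson et al., 2019).

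If $f$ is $C^1$ and $q>2$, the right side of (3) is continuous, and the bounds (7) and (11) exclude finite-time blow-up. Solutions then exist by Peano's theorem. In the other cases, the statement about the flow concerns whichever solutions exist. The iteration is always defined.

**Beyond the square root, the bias can be lost** Fix $N\ge1$, write $w=(x,y)\in\mathbb R^2$ and $z=x+Ny$, and consider two training margins

$$f_1=z^2,\qquad f_2=2z^2-y^2. \tag{12}$$

These have the form $f_i=\langle X_i,ww^\top\rangle$ with symmetric inputs $X_i$. The model is thus a two-layer linear network with tied weights, and we take $K=1$, $d=2$.

**Theorem 2** *For the network (12), with the exponential or logistic loss, the maximum normalized margin is $1+N^2$, and every KKT point of (4) attains it. Start anywhere in the nonempty open set*

$$\{\,-z<y<0,\ \ L<L_{\rm sep}\,\}.$$

1. *If $q\ge2$, every solution of (3) converges in direction to a global maximizer of the margin.*
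2. *If $1\le q<2$, the flow has a unique solution and $L\to0$, but the normalized margin stays below $1$ for all time. The direction converges to that of $(1,0)$ if $q>1$, and to that of $(N+1,-1)$ if $q=1$. Neither is a KKT direction.*

The proof is in S.I.4. The Jacobian loses rank on the line $y=0$, which separates the initial point from the optimum. Near this line, the update contains a repulsive term of size $|y|^{1-2/q}$. For $q<2$ this term is unbounded and blocks the trajectory. Since $N$ is arbitrary, no fixed fraction of the optimal margin is guaranteed.

The example also covers the layer-restricted rule. Take the untied network $f_i=w_1^\top X_iw_2$ with $K=2$, and start from $w_1=w_2$. Then $H_k=H/4$ and $g_k=g/2$, so both layers follow the tied flow at a rescaled speed. Moreover, $(w,w)$ is a KKT point of the untied problem exactly when $w$ is one of the tied problem.

**Deep linear networks** In a fully connected linear network with scalar output, the normalized NGD step stays bounded. The admissible range of $q$ is therefore larger.

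**Theorem 3** *Let $f_i=y_i\bar wx_i$, where $\bar w=W_d\cdots W_1$ is a row vector and the hidden widths are arbitrary. Use full curvature ($K=1$) and the exponential or logistic loss. For every $q>1$ and every initialization with $L<L_{\rm sep}$, the flow has a unique solution, which obeys (10). The direction of $\bar w$ converges to the hard-margin direction*

$$u_0=\arg\max_{\|u\|=1}\ \min_i\ y_i\,u\cdot x_i .$$

*Moreover, there are unit vectors $u_1,\dots,u_{d-1}$ and $u_d=1$ such that $W_k/\|W_k\|\to u_ku_{k-1}^\top$ for every $k$.*

The proof is in S.I.5. The conclusion fails at $q=1$, already for $d=1$ (Kerekes et al., 2021). Within this class, the max-margin bias is lost only at full NGD.

## 5 CONCLUSION

For homogeneous classifiers that have fitted their data, curvature correction up to the square root changes the rate of learning and preserves the optimality conditions of the limit. This holds for full and layer-restricted curvature. Every stronger correction in the family can make the flow converge to a direction that is not even stationary for the margin. The exponent that Huh (2020) chose for stability is therefore also the exact boundary for this implicit bias.

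KKT points need not be global optima, and different values of $q\ge2$ may select different ones. We have not proved that the flow has solutions for nonsmooth networks or, in general, at $q=2$. Our discrete-time theorem requires smoothness, and our counterexample concerns the flow. Kronecker-factored, diagonal, empirical-Fisher and mini-batch approximations are not covered.

## REFERENCES

S. Amari. Natural gradient works efficiently in learning. *Neural Computation*, 1998.

J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM Journal on Optimization*, 2007.

F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Foundations of Computational Mathematics*, 2020.

E. Gronich and G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340, 2026.

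D. Huh. Curvature-corrected learning dynamics in deep (linear) neural networks. *ICML*, 2020.

T. Jacobs and G. Montúfar. Implicit bias of mirror flow in homogeneous neural networks: Sparse and dense feature learning. arXiv:2605.19458, 2026.

Z. Ji and M. Telgarsky. Gradient descent aligns the layers of deep linear networks. *ICLR*, 2019.

Z. Ji and M. Telgarsky. Directional convergence and alignment in deep learning. *NeurIPS*, 2020.

A. Kerekes, A. Mészáros, and F. Huszár. Depth without the magic: Inductive bias of natural gradient descent. arXiv:2111.11542, 2021.

K. Kurdyka. On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, 1998.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

J. Martens. New insights and perspectives on the natural gradient method. *JMLR*, 2020.

M. S. Nacson, J. D. Lee, S. Gunasekar, P. Savarese, N. Srebro, and D. Soudry. Convergence of gradient descent on separable data. *AISTATS*, 2019.

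P. Schnell, P. Holl, and N. Thuerey. Half-inverse gradients for physical deep learning. *ICLR*, 2022.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 1989.

M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 1990.

N. Tsilivis, G. Vardi, and J. Kempe. Flavors of margin: Implicit bias of steepest descent in homogeneous neural networks. *ICLR*, 2025.

B. Wang, Q. Meng, W. Chen, and T.-Y. Liu. The implicit bias for adaptive optimization algorithms on homogeneous neural networks. *ICML*, 2021.

# Supplemental Materials

## S.I.1 LOSS ESTIMATES: LEMMA 1 IN SECTION 2

For the exponential loss, $M=\operatorname{diag}(\pi)$ and $\pi_i=e^{-f_i}$. For cross-entropy, $\pi_i=e^{-f_i}/(1+Z_\mu)$, and $M$ has one block $\operatorname{diag}(\pi_\mu)-\pi_\mu\pi_\mu^\top$ per example. This block maps the all-ones vector to $\pi_\mu/(1+Z_\mu)$. In both cases,

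$$Ma=\pi,\qquad a\cdot\pi=Z,\qquad M\preceq\operatorname{diag}(e^{-f_i}).$$

In particular, $\|u\|=1$ and $\|M\|\le Z$. The bound on $\|G_k\|$ then follows from (2).

For the exponential loss, $Z=L$. For cross-entropy, $L\le Z\le e^L-1\le2L$. In both cases $Z$ is bounded by a constant less than one on $L\le L_0$. Hence $a_i\le 1+Z\le2$ and $f_i\ge c$.

The inequalities $e^{-\min_i f_i}\le Z\le ne^{-\min_i f_i}$ give

$$F-\log2\le\min_if_i\le F+\log n .$$

Together with $f_i\ge c$, this gives $\min_if_i\ge cF$. Homogeneity gives $f_i\le CR$. Since $\sum_i\pi_i\ge Z/2$, we also obtain

$$1+u\cdot\delta=\frac{\pi\cdot f}{ZF}\ge c .$$

Put $\hat\pi_i=e^{-f_i}/Z$, so that $\hat\pi_i\le e^{-(f_i-F)}$. Then

$$\|\delta\|^2\le\sum_i\hat\pi_i\Big(\frac{f_i}F-a_i\Big)^2\le\frac2{F^2}\sum_ie^{-(f_i-F)}(f_i-F)^2+2Z^2\le\frac C{F^2}.$$

The last step uses $Z\le 2e^{-F}$ and the boundedness of $s^2e^{-s}$ on $[-\log2,\infty)$.

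Finally, if $R\le CF$, then $\|G_k\|\le C$. Since $\|b_k\|\ge\theta_k\cdot b_k\ge c$,

$$c\le\|b_k\|^2\,\|G_k\|^{-2\alpha}\le b_k\cdot v_k\le\|G_k\|^{2\beta}\le C. \qquad ∎$$

## S.I.2 CONVERGENCE OF THE DIRECTION: PROPOSITION 4 IN SECTION 3.3

We use the nonsmooth Kurdyka–Łojasiewicz inequality (Kurdyka, 1998; Bolte et al., 2007, Section 4), in the following form. Let $\Phi$ be continuous and definable near a compact set, and let $\Phi_*\in\mathbb R$. Then there are $\varepsilon_0>0$ and a continuous increasing function $\psi$ on $[0,\varepsilon_0)$, of class $C^1$ on $(0,\varepsilon_0)$ and with $\psi(0)=0$, such that

$$\psi'(\Phi_*-\Phi)\,\|\zeta\|\ge1. \tag{S.I.1}$$

This holds at every point of the set with $0<\Phi_*-\Phi<\varepsilon_0$, for every Clarke subgradient $\zeta$ of $\Phi$ there.

In this section $v_k$ denotes $\dot w_k/(\rho_k\nu_k)$, and times are large. By Lemma 1, $F\asymp R$ and the $b_k$ are bounded.

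**Step 1: all blocks grow at the same order.** Fix a large $t_1$ and put

$$T(t)=1+\int_{t_1}^tZ^\beta(rF)^{2\beta-1}\,dt',\qquad\nu=\dot T/T .$$

By (8), $\theta_k\cdot v_k\asymp1$. Equation (9) then gives $\rho_k^{2\beta}\asymp T$ for every $k$. Consequently,

$$\rho_k\asymp F^{1/d},\qquad\nu_k\asymp\nu,\qquad\dot R/R\asymp\nu,\qquad\int^\infty\nu\,dt=\infty .$$

**Step 2: the rate.** Since $b_k=\theta_k+b_k^\perp+O(1/F)$, equation (8) gives

$$b_k\cdot v_k=\theta_k\cdot v_k+b_k^{\perp\top}B_kb_k^\perp+O(F^{-\kappa})\asymp1 .$$

By (6),

$$\dot F\asymp F\nu\asymp e^{-\beta F}F^p,\qquad p=2\beta(1-1/d).$$

This exponent $p$ is the stiffness of Huh (2020). Integration gives $e^{\beta F}F^{-p}\asymp t$. Hence $F\asymp\log t$, and (10) follows.

**Step 3: a Lyapunov function on a compact set.** For $\theta$ with nonzero blocks, let $\hat f(\theta)=f(\theta)/\prod_k\|\theta_k\|^r$. Define

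$$\Phi(\theta,\tau)=-\epsilon\log\sum_ie^{-\hat f_i(\theta)/\epsilon}-\tau^2,\qquad\epsilon=|\tau|^{2/\kappa},$$

and set $\Phi(\theta,0)=\min_i\hat f_i(\theta)$. This function is continuous and definable.

Along the curve, take $\tau=R^{-\kappa/2}$. Then $\hat f(\theta)/\epsilon=f(w)$, and $(\theta,\tau)$ stays in a compact set. Also $F^{-\kappa}\asymp\tau^2$ and $-\dot\tau\asymp\nu\tau$.

For $\tau>0$, $\Phi$ is a smooth function of $(f(\theta),\theta,\tau)$. By Clarke (1983, Theorem 2.6.6) and (2), it has the subgradient $\zeta=(\xi,\partial_\tau\Phi)$, where

$$\xi_k=(J_k^{\circ\top}\hat\pi)^\perp,\qquad\partial_\tau\Phi=-2\tau+\frac2\kappa\,\tau^{2/\kappa-1}\sum_i\hat\pi_i\log\hat\pi_i .$$

The sum lies in $[-\log n,0]$ and $\kappa\le1$, so $-\partial_\tau\Phi\asymp\tau$. Since $\pi/Z=\hat\pi+O(L)$,

$$b_k^\perp=\frac R{rF}\,\xi_k+O(\tau^2).$$

Equation (8) now yields

$$\dot\theta_k=\nu_kv_k^\perp=\nu_k\frac R{rF}(B_k\xi_k)^\perp+O(\nu\tau^2).$$

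By the chain rule, for large $t$,

$$\dot\Phi=\xi\cdot\dot\theta+\partial_\tau\Phi\,\dot\tau\ \ge\ \nu\big(c\|\xi\|^2-C\tau^2\|\xi\|+c\tau^2\big)\ \ge\ c\,\nu\big(\|\xi\|^2+\tau^2\big). \tag{S.I.2}$$

Thus $\Phi$ increases strictly to a finite limit $\Phi_*$, and

$$\int^\infty\nu\,(\|\xi\|^2+\tau^2)\,dt<\infty. \tag{S.I.3}$$

**Step 4: finite length.** We have $\|\dot\theta\|\le C\nu(\|\xi\|+\tau)$ and $\|\zeta\|\le C(\|\xi\|+\tau)$. So (S.I.2) gives $\dot\Phi\ge c\|\zeta\|\|\dot\theta\|$. By (S.I.1), for large $t$,

$$-\frac d{dt}\psi(\Phi_*-\Phi)\ge c\,\|\dot\theta\| .$$

The curve $\theta(t)$ therefore has finite length and converges to some $\theta_*$. Its margin $\gamma_*=\min_if_i(\theta_*)=\lim F/R$ is positive.

**Step 5: weight balance.** By (8), $\theta_k\cdot v_k=1+O(\|\xi\|+\tau)$. Integrate (9) from a large time $t_2$ and apply the Cauchy–Schwarz inequality:

$$|\rho_k^{2\beta}-2\beta T|\le C(t_2)+C\Big(\int_{t_2}^\infty\nu(\|\xi\|^2+\tau^2)\Big)^{1/2}\Big(\int_{t_2}^t\nu T^2\Big)^{1/2}.$$

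The last integral is at most $T(t)^2/2$. Divide by $T$, let $t\to\infty$, and then let $t_2\to\infty$ using (S.I.3). This gives $\rho_k^{2\beta}/T\to2\beta$ for every $k$. Hence $\rho_k/\rho_l\to1$ and $w/\|w\|\to\theta_*/\sqrt K$.

**Step 6: the KKT conditions.** Since $\int^\infty\nu\,dt=\infty$, (S.I.3) provides times tending to infinity at which $\xi\to0$. Along a subsequence, $\hat\pi\to\pi_*$ and $J^\circ\to J_*$. The Clarke Jacobian has a closed graph, so $J_*\in\partial f(\theta_*)$.

Because $R\to\infty$, the probability vector $\pi_*$ is supported on the indices with $f_i(\theta_*)=\gamma_*$. Each block of $J_*^\top\pi_*$ is parallel to the corresponding block of $\theta_*$. Euler's identity fixes the coefficient:

$$J_*^\top\pi_*=r\gamma_*\theta_* .$$

By homogeneity, $\gamma_*^{-1/d}\theta_*$ is a KKT point of (4), with multipliers proportional to $\pi_*$. ∎

## S.I.3 FINITE STEP SIZE: THEOREM 1 IN SECTION 4

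Let $w^j$ be the iterates, and let $w(t)$ be their linear interpolation, with $w(j\eta)=w^j$. We show by induction on $j$ that, on $[0,j\eta]$,

$$\dot F\ \ge\ \frac{rF}{1+2C_0/F}\sum_k\frac{\|\dot w_k\|}{\rho_k}. \tag{S.I.4}$$

All constants below are independent of $j$ and $\eta$.

Assume (S.I.4) up to time $j\eta$. Integrating as in (7), we find that at $w^j$

$$L\le L_0,\qquad R\le CF,\qquad\rho_k+\rho_k^{-1}\le CF^C .$$

Since $q\ge2$, we have $\|v_k\|\le\|G_k\|^{2\beta-1}\le C$. The relative size of the next step is therefore

$$\eta\,\nu_k\|v_k\|\le C\eta\,e^{-\beta F}F^C\le C\eta/F^2 .$$

For small $\eta$, the quantities $\theta$ and $\log\rho_k$ change by $O(\eta/F^2)$ during this step. Hence $f=Rf(\theta)$ changes by $O(\eta/F)$. The functions $F$, $\log Z$ and $\log\pi_i$ are Lipschitz in $f$, and $J^\circ$ is Lipschitz in $\theta$. It follows that $b_k$ changes by $O(\eta/F)$, and that $\rho_k\nu_k$ changes by a factor $1+O(\eta/F)$.

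Apply Lemma 2 at $w^j$. Throughout the step,

$$b_k\cdot\dot w_k\ge\Big(\frac1{1+C_0/F}-\frac{C\eta}F\Big)\|\dot w_k\|\ge\frac{\|\dot w_k\|}{1+2C_0/F}.$$

The second inequality holds for small $\eta$, because the two fractions involving $C_0$ differ by at least $c/F$. With (6), this proves (S.I.4) on the next step and closes the induction.

Thus (7) holds with $2C_0$ in place of $C_0$. The same estimates show that, during step $j$,

$$\frac{\dot w_k}{\rho_k\nu_k}=v_k(w^j)+O(\eta/F).$$

So (11) holds along the interpolated curve, and $F\to\infty$ as for the flow. The expansion (8) holds as well, with $B_k$ evaluated at $w^j$. Proposition 4 completes the proof. ∎

## S.I.4 THE COUNTEREXAMPLE: THEOREM 2 IN SECTION 4

**All KKT points are optimal.** We have $f_1\le(1+N^2)\|w\|^2$, with equality at $w=(1,N)$. At that point $f_2>f_1$. So the maximum normalized margin is $1+N^2$.

Write $f_i=w^\top X_iw$. At a KKT point, $w=2Xw$ with

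$$X=\lambda_1X_1+\lambda_2X_2=(\lambda_1+2\lambda_2)\nabla z\nabla z^\top-\lambda_2\nabla y\nabla y^\top .$$

This matrix has at most one positive eigenvalue, which must be $1/2$. Thus every feasible $w'$ satisfies

$$\tfrac12\|w'\|^2\ge w'^\top Xw'\ge\lambda_1+\lambda_2=w^\top Xw=\tfrac12\|w\|^2 .$$

Every KKT point is therefore globally optimal. The first claim of Theorem 2 follows from Theorem 1.

**Estimates in the cone.** Now let $1\le q<2$, so that $0\le\beta<1/2$. Put $\mathcal C=\{-z<y<0\}$. In this cone,

$$f_1<f_2,\qquad x>z>0,\qquad\|w\|\asymp z .$$

The normalized margin is $z^2/(x^2+y^2)<1$, and $R\asymp F$ on $\mathcal C\cap\{L\le L_0\}$.

Since $\det J=-4zy$, the vector field is smooth on $\{z>0,\ y<0\}$. While the solution remains in $\mathcal C$, equation (11) holds by Lemma 1 and reads

$$\dot F\asymp F\nu_1\asymp e^{-\beta F}F^\beta. \tag{S.I.5}$$

In particular, $z$ stays bounded above and away from zero on finite time intervals. It remains to exclude an exit through either side of the cone.

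**The side $y=-z$ is not reached.** For $q=1$, we have $\dot f=a$. Both margins then obey the same scalar differential equation, so their order is preserved.

For $q>1$, consider a point on this side. There $f_1=f_2$, so $M$ is a multiple of $I$ and $\pi$ is a multiple of $\mathbf 1$. Hence $\dot f$ is a positive multiple of $\Theta^\beta\mathbf 1$, where $\Theta=JJ^\top$.

For a positive definite $2\times2$ matrix, $\Theta^\beta=c_0I+c_1\Theta$ with $c_1>0$. So $\dot f_2-\dot f_1$ has the sign of

$$\Theta_{22}-\Theta_{11}=4z^2\big(\|2\nabla z+\nabla y\|^2-\|\nabla z\|^2\big)>0 .$$

The field points strictly into $\mathcal C$.

**The side $y=0$ is not reached.** Let $h=(-N,1)$, so that $Jh=(0,-2y)$. Direct substitution gives the NGD step

$$-H^{-1}g=J^{-1}a=\frac{2a_1-a_2}{2y}\,h+\frac{a_1}{2z}\,(1,0). \tag{S.I.6}$$

The flow is $\dot w=H^\beta J^{-1}a$. In $\mathcal C$ we have $a_1\ge a_2$, so $2a_1-a_2\ge1$.

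Work on a finite time interval, where $z\asymp1$ and $cI\preceq M\preceq CI$. As $y\to0$, the eigenvalues of $H$ satisfy $\lambda_+\asymp1$ and $\lambda_-\asymp y^2$. Let $r_+$ be the top unit eigenvector. Then $r_+\cdot h=r_+\cdot Hh/\lambda_+=O(|y|)$, and so

$$H^\beta h=\lambda_-^\beta h+(\lambda_+^\beta-\lambda_-^\beta)(r_+\cdot h)\,r_+=\lambda_-^\beta h+O(|y|).$$

Taking the $y$-component of the flow gives

$$\dot y=\frac{2a_1-a_2}{2y}\,\lambda_-^\beta+O(1)\le-c\,|y|^{2\beta-1}+C .$$

Because $\beta<1/2$, this is negative for all sufficiently small $|y|$. Thus $y$ stays away from zero on every finite interval.

The solution therefore exists for all time, is unique, and remains in $\mathcal C$. By (S.I.5), $F\to\infty$ and $\int^\infty\nu_1\,dt=\infty$.

**The limit direction.** For $q=1$, we have $\dot f_i=a_i\to1$. So $f_2/f_1\to1$ and $y/z\to-1$, which is the direction of $(N+1,-1)$.

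For $1<q<2$, fix $\varepsilon>0$ and consider times at which $y/z\le-\varepsilon$. At such times (S.I.6) gives $\|G^\dagger u\|=\sigma\|J^{-1}a\|\le C_\varepsilon$, so Lemma 3 applies once $F$ is large.

Both margins increase under counterclockwise rotation:

$$\nabla f_1\cdot(-y,x)=2z(Nx-y)\ge2z^2,\qquad\nabla f_2\cdot(-y,x)=4z(Nx-y)-2xy\ge4z^2 .$$

Hence $b^\perp$ points counterclockwise and $\|b^\perp\|\ge c$. By (8), the polar angle of $w$ increases at rate at least $c\nu_1$ at all late times with $y/z\le-\varepsilon$.

The ratio $y/z$ is an increasing function of this angle, and $\int^\infty\nu_1\,dt=\infty$. So the solution eventually enters $\{y/z\ge-\varepsilon\}$ and stays there. Since $\varepsilon$ is arbitrary, $y/z\to0$.

Both limit directions have normalized margin at most $1<1+N^2$, so neither is a KKT direction. ∎

## S.I.5 DEEP LINEAR NETWORKS: THEOREM 3 IN SECTION 4

Let $X$ have rows $y_ix_i^\top$, and let $\mathcal J$ be the Jacobian of $w\mapsto\bar w$, so that $J=X\mathcal J$. Put $l_k=W_d\cdots W_k$ and $l_{d+1}=1$, and write $\rho=\|w\|$.

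Varying only the first layer shows that $\mathcal J\mathcal J^\top\succeq\|l_2\|^2I$. On $L<L_{\rm sep}$ we have $\bar w\ne0$, so $\mathcal J$ is surjective and $H$ has constant rank. The vector field is therefore smooth there, and solutions are locally unique.

**The conservation law controls $\mathcal J$.** The update lies in the range of $\mathcal J^\top$. Consequently $W_kW_k^\top-W_{k+1}^\top W_{k+1}$ is constant (Huh, 2020, Theorem 1). We use this law in the manner of Ji & Telgarsky (2019).

Taking traces gives $\|W_d\|^2\ge\rho^2/d-C$. For $k<d$,

$$\|l_k\|^2\ge\|W_{k+1}l_{k+1}^\top\|^2-C\|l_{k+1}\|^2,\qquad\|l_{k+1}\|^2\le\|l_{k+2}\|\,\|W_{k+1}l_{k+1}^\top\| .$$

Combining these,

$$\frac{\|l_k\|^2}{\|l_{k+1}\|^2}\ge\frac{\|l_{k+1}\|^2}{\|l_{k+2}\|^2}-C .$$

By downward induction, every such ratio is at least $\rho^2/d-C$. So $\|\bar w\|\ge c\rho^d$ when $\rho$ is large. The same bound holds for bounded $\rho$, because $f_i\ge c$. Hence $\|l_2\|\ge c\rho^{d-1}$, and all singular values of $\mathcal J$ are of order $\rho^{d-1}$.

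**The NGD step is bounded.** We use the following theorem of Stewart (1989) and Todd (1990), applied on the row space of $X$. There is a constant $C_X$ such that, for every positive diagonal $M$ and every $a$, the least-norm minimizer $\zeta_0$ of $\|M^{1/2}(X\zeta-a)\|$ satisfies $\|\zeta_0\|\le C_X\|a\|$.

For binary losses, $M$ is diagonal. The vector $-H^\dagger g$ is the least-norm minimizer of $\|M^{1/2}(X\mathcal J\zeta-a)\|$, and $\mathcal J^\dagger\zeta_0$ is one minimizer. Therefore

$$\|H^\dagger g\|\le C\rho^{1-d}. \tag{S.I.7}$$

**The margin does not collapse.** The initial map $\bar w(0)$ separates the data, so $\|X^\top\pi\|\ge c\sum_i\pi_i\ge cL$. Thus $\|g\|\ge cL\rho^{d-1}$, while $\|H\|\le CL\rho^{2d-2}$. It follows that

$$\dot F\ge\frac{\|g\|^2}{L\|H\|^\alpha}\ge c\,(L\rho^{2d-2})^\beta,\qquad\|\dot w\|\le\|H\|^\beta\|H^\dagger g\|\le C(L\rho^{2d-2})^\beta\rho^{1-d}.$$

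Hence $\frac d{dt}\rho^d\le C\dot F$, which gives $R\le CF$.

Equation (11) now reads $\dot F\asymp e^{-\beta F}F^p$. So the solution is global and $F\to\infty$. By (S.I.7), $\|G^\dagger u\|\le CF/\rho^d\le C$. Lemma 3 and Proposition 4 apply for every $q>1$. They give (10) and convergence to a KKT direction.

**The limit.** We identify the KKT points as in Ji & Telgarsky (2020). At a KKT point with multipliers $\lambda$, put $h_0=X^\top\lambda$ and $h_k=W_kh_{k-1}$. Stationarity reads

$$W_k=l_{k+1}^\top h_{k-1}^\top .$$

All these vectors are nonzero, since $\bar w\neq0$. We get $h_k=\|h_{k-1}\|^2l_{k+1}^\top$. Hence $W_k/\|W_k\|=u_ku_{k-1}^\top$, where $u_k=h_k/\|h_k\|$ and $u_d=1$.

Finally, $\bar w^\top=\|l_2\|^2X^\top\lambda$. Together with feasibility and complementary slackness, this is the optimality condition of the strictly convex hard-margin problem. So $u_0$ is the hard-margin direction. ∎
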